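# A Bellman error threshold for query-efficient stabilization with a non-smooth critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reinforcement learning (RL), the actor has to turn an approximate and generally non-smooth value function, the critic, into stabilizing actions. This work determines how accurate the critic must be for this to be possible without the curse of dimensionality. The system is input-affine with $m$ unconstrained inputs, and the running cost is quadratic in the input. The critic is locally Lipschitz, and its Bellman error is everywhere at most $\eta$ times the state cost. Its slope along the input directions is at most a fixed multiple of the square root of the state cost, which is automatic for driftless systems. The model and the critic are accessed by local queries. For small $\eta$, a randomized sample-and-hold actor stabilizes practically and reaches the target at nearly optimal cost. It uses $O(\exp(me^{-c/\sqrt\eta}))$ queries per sample on average, whatever the state dimension. Conversely, every controller needs, in the worst case, a number of queries or a cost of at least $\exp(\Omega(\eta me^{-2\pi/\sqrt\eta}))/(4m)$. The threshold for query-efficient stabilization therefore lies at a Bellman error of order $1/\ln^2m$.

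*Keywords:* Reinforcement learning control, Non-smooth Lyapunov functions, Sampled-data systems, Query complexity

## 1. Introduction

Let a plant with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$ be given by
$$\dot x=f(x,u)=f_0(x)+G(x)u,\tag{1}$$
and let its performance be measured by
$$\int_0^\infty\rho(x(t),u(t))\,dt,\qquad \rho(x,u)=q(x)+\tfrac12\|u\|^2.\tag{2}$$
The value function $J^*(x_0)$ is the infimum of (2) over the inputs that drive the state from $x_0$ to the origin asymptotically. It need not be differentiable. RL replaces it by a *critic* $V$, trained to reduce the *Bellman error*
$$\mathcal E(x):=\min_u\{\mathcal D_{f(x,u)}V(x)+\rho(x,u)\},\tag{3}$$
where $\mathcal D$ is the lower directional derivative.

A positive-definite, radially unbounded critic with $|\mathcal E|\le\eta q$ and $\eta<1$ is a control Lyapunov function (CLF) with decay rate $(1-\eta)q$. Osinenko et al. (2020) proposed an actor-critic scheme constrained by a non-smooth CLF and analyzed its practical stability in the sample-and-hold (SH) mode. Feasibility of their scheme rests on the existence of an action that decreases the CLF over one sample. Since critics are introduced to escape the curse of dimensionality, it matters whether such an action can also be found.

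The available approaches fall into four groups.

(a) For a Lipschitz CLF, Clarke et al. (1997) use an inf-convolution. This is a non-convex minimization in the state space at every sample, even if solved only approximately (Osinenko et al., 2018).

(b) Steepest descent suffices if the CLF is semiconcave (Clarke, 2011). Performance bounds are also available if the critic is close to $J^*$ in a Sobolev norm (Jones and Peet, 2020). Neither property is assumed here.

(c) Gradient sampling (Burke et al., 2005; Zhang et al., 2020) works with convex combinations of nearby gradients. Decay in this sense implies the existence of a smooth CLF (Rifford, 2001), which the non-holonomic integrator lacks.

(d) Later critic-based schemes fall back on a given stabilizing policy (Osinenko et al., 2024) or assume persistent feasibility (Osinenko, 2026).

The closest negative result is due to Kornowski and Shamir (2022). They hide the descent of a Lipschitz function from any algorithm that makes subexponentially many local queries. There, the guaranteed slope is a small fraction of the Lipschitz constant, which corresponds to a Bellman error close to one.

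The **contribution** of this work is to locate the accuracy at which a non-smooth critic becomes usable. The results concern (1), (2) under Assumptions 1 and 2 below, with the model and the critic accessed by local queries. In outline, the actor repeats
$$\begin{aligned}&\text{Step 1:}\quad u:=-G(x)^\top\nabla V(x')\ \text{ at a random state } x' \text{ near } x,\\&\text{Step 2:}\quad\text{accept }u\text{ if the predicted decay of }V\text{ nearly covers the running cost.}\end{aligned}$$
For small $\eta$, it needs at most $4\exp(me^{-c/\sqrt\eta})$ trials on average (Theorem 1). In the worst case, no controller achieves a better order of the inner exponent, whatever its memory or computing power (Theorem 2). Thus a bounded expected number of queries per sample suffices if $\eta\le c^2/\ln^2m$. If $\eta\ge40/\ln^2m$, the worst-case number of queries or cost is superpolynomial in $m$.

*Notation.* Norms are Euclidean or the induced operator norms. $\mathcal B_R$ is the closed ball of radius $R$ about the origin, and $(\cdot)_+$ is the componentwise positive part. $\mathcal N(0,bI)$ is the centered Gaussian law with covariance $bI$.

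## 2. Preliminaries

In the SH-mode with period $\delta$, an action $u_k$ is held on $[k\delta,(k+1)\delta)$. Write $x_k:=x(k\delta)$.

**Definition 1.** Let $0<r<R$. A controller *practically stabilizes* (1) from $\mathcal B_R$ to $\mathcal B_r$ if, almost surely, the SH-trajectories starting in $\mathcal B_R$ obey a common bound and lie in $\mathcal B_r$ after a common time.

**Definition 2.** The lower directional derivative of a locally Lipschitz function $V$ is
$$\mathcal D_vV(x):=\liminf_{\tau\downarrow0}\frac{V(x+\tau v)-V(x)}\tau.$$

Along an absolutely continuous curve, $\frac d{dt}V(x)=\mathcal D_{\dot x}V(x)$ almost everywhere.

**Assumption 1.** The functions $f_0,G,q,V$ are locally Lipschitz, $q$ and $V$ are positive definite, and $V$ is radially unbounded. For some $\eta\in(0,1)$,
$$|\mathcal E(x)|\le\eta q(x)\quad\text{for all }x.$$

This is a relative Bellman inequality, as in the relaxed dynamic programming of Lincoln and Rantzer (2006). It is required also at the kinks of $V$.

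**Assumption 2.** For some $\kappa\ge1$, it holds that $|\mathcal D_{G(x)u}V(x)|\le\kappa\sqrt{q(x)}\,\|u\|$ for all $x,u$.

For driftless systems, Assumption 2 follows from Assumption 1 with $\kappa=2$ (Section 4).

**Remark 1.** Integrating Assumption 2 along short segments gives
$$\mathcal D_{f(x,u)}V(x)\ge\mathcal D_{f(x,0)}V(x)-\kappa\sqrt{q(x)}\,\|u\|.$$
Hence every minimizer in (3) satisfies $\|u\|\le2\kappa\sqrt{q(x)}$. Moreover, $\dot V\ge-(1+\eta)\rho$ along every trajectory, so $V\le(1+\eta)J^*$.

**Definition 3.** A *query* at a point returns the germs of $f_0,G,q,V$ there, and thus their values and all their derivatives that exist. A *controller* measures the state at sampling instants, queries any points it likes, and selects the held action. It may use unlimited memory, computation and randomness. It knows the class to which the problem belongs and has no other information.

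Given $0<r<R$, let $V_R:=\max_{\mathcal B_R}V$ and choose $v^*>0$ with $\{V\le2v^*\}\subset\mathcal B_r$. Call $\{V<v^*\}$ the *core* and set $\mathbb X:=\{v^*\le V\le V_R\}$. Fix $M\ge1$ such that:

- on the unit neighborhood of $\{V\le V_R\}$, the functions $f_0,G,q$ are bounded by $M$, and $f_0,G,q,V$ are $M$-Lipschitz;
- $v^*\ge1/M$, and $q\ge1/M$ on $\mathbb X$.

The actor has a tolerance $\varepsilon$ and a parameter $\nu$. Put
$$L:=3\kappa,\qquad N:=\nu^3/\sqrt\eta.$$
In the core, the actor applies $u=0$. At $x\in\mathbb X$, it repeats the following trial independently until an action is accepted.

**(A1)** Draw $\ell$ so that $\ln(\nu^2e^{-N}/\ell)$ is uniform on $[0,N/\nu^2]$. Given $\ell$, draw independently $s$ uniformly from $[0,\ell]$ and
$$Y\sim\mathcal N\big(0,(\nu^2/m+\sigma^2)I\big),\qquad\sigma^2:=2L^2\ell^2e^N/m.$$

**(A2)** Set
$$x':=x+\delta\big(sf_0(x)+\sqrt{q(x)}\,G(x)Y\big),\qquad u:=-\nabla_yV(x'+G(x)y)\big|_{y=0}.$$
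Discard the trial if $\|Y\|\ge2L$ or this gradient does not exist.

**(A3)** Accept $u$ if
$$V(x+\delta f(x,u))-V(x)+\delta\rho(x,u)\le\varepsilon\delta q(x).$$

This takes one query at $x$ and at most two per trial. The analysis uses four known facts.

**(F1)** (Clarke et al., 1998, Ch. 4.) Let $\varphi$ be locally Lipschitz on an open set $O$, let $F$ be compact and convex, and let $\min_{v\in F}\mathcal D_v\varphi\le0$ on $O$. From every point of $O$ there is a solution of $\dot z\in F$ along which $\varphi$ does not exceed its initial value while the solution stays in $O$.

**(F2)** (Föllmer, 1985.) Let $X$ have finite second moment, let $B$ be an independent Brownian motion, and let $p_h$ be the density of $X_h:=X+B_h$. The score $S_h:=\nabla\ln p_h(X_h)$ is a reverse martingale. For $H>0$,
$$X=X_H+\tilde B+\int_0^HS_h\,dh,$$
where $\tilde B\sim\mathcal N(0,HI)$ is independent of $X_H$.

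**(F3)** (Dembo et al., 1991; Cover and Thomas, 2006.) The Fisher information $\mathsf F(X_h):=\mathbb E\|S_h\|^2$ is convex in the law and invariant under translations. It equals twice the $h$-derivative of the differential entropy of $X_h$. If a random vector $a\in\mathbb R^m$ satisfies $\|a\|\le1$ and $\xi\sim\mathcal N(0,I)$ is independent of it, the mutual information obeys
$$\mathsf I(a;\sqrt\tau a+\xi)\le\tfrac m2\ln(1+\tau/m).$$

**(F4)** (Rogers, 1957.) For $d\ge3$, there is a periodic covering of $\mathbb R^d$ by unit balls with density at most $d\ln d+d\ln\ln d+5d$.

## 3. Main Results

Moving random points along descent directions may concentrate them on a set too small to be found by sampling. The first lemma limits the number of scales at which this can affect the mean of a Lipschitz function. Summing squares over scales follows the theory of quantitative differentiation (Dorronsoro, 1985; Hytönen and Naor, 2019). The use of (F2) as a coupling follows Lehec (2013).

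**Lemma 1.** Let $y\sim\mathcal N(0,bI)$ and $\xi\sim\mathcal N(0,I)$ be independent in $\mathbb R^m$. Let $a=a(y)$ be a Borel field with $\|a\|\le1$, let $N\ge1$, and put $H_t:=t^2e^N/m$. There is a function $\alpha\ge0$ with
$$\int_0^\infty\alpha(t)\frac{dt}t\le10N$$
such that, for all $t>0$ and all 1-Lipschitz $\varphi$,
$$\big|\mathbb E\varphi(y+ta+\sqrt{2H_t}\,\xi)-\mathbb E\varphi(y+ta)\big|\le t\sqrt{\alpha(t)}+H_t\sqrt{m/b}.\tag{4}$$
For $a\equiv0$, one may take $\alpha\equiv0$.

**Proof.** Apply (F2) to $X=y+ta$ and $H=H_t$. The vector $X_H+\tilde B$ has the law of $X+\sqrt{2H}\,\xi$. The martingale property gives $\mathbb E\langle S_h,S_{h'}\rangle=\mathsf F(X_{\max\{h,h'\}})$. Hence the square of the left-hand side of (4) is at most
$$\mathbb E\Big\|\int_0^HS_h\,dh\Big\|^2=2\int_0^Hh\,\mathsf F(X_h)\,dh.\tag{5}$$

With independent standard Gaussians $\xi_1,\xi_2$, set
$$U_w:=y+\sqrt w\,\xi_1,\qquad Z_\tau:=\sqrt\tau\,a+\xi_2,\qquad j(w,\tau):=\mathsf F(U_w\mid Z_\tau)-\frac m{b+w}.$$
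Here $\mathsf F(\cdot\mid\cdot)$ is the mean Fisher information of the conditional law, and $m/(b+w)=\mathsf F(U_w)$. By (F3), $j\ge0$ and $j=-2\partial_w\mathsf I(U_w;Z_\tau)$. The data-processing inequality then gives
$$\int_0^\infty j(w,\tau)\,dw\le2\,\mathsf I(a;Z_\tau)\le m\ln(1+\tau/m).\tag{6}$$

For $\tau=t^2/w$, the vector $X_{2w}$ has the law of $U_w+\sqrt wZ_\tau$. Convexity and translation invariance yield
$$\mathsf F(X_{2w})\le\mathsf F(U_w\mid Z_\tau)\le m/b+j(w,t^2/w).$$
Thus (5) is at most $H^2m/b+t^2\alpha(t)$, where
$$\alpha(t):=\frac8{t^2}\int_0^{H_t/2}w\,j(w,t^2/w)\,dw.$$
This proves (4). Now substitute $\tau=t^2/w$ for $t$ at fixed $w$. The condition $w\le H_t/2$ becomes $\tau\ge2me^{-N}$, so (6) gives
$$\int_0^\infty\alpha(t)\frac{dt}t=4\int_{2me^{-N}}^\infty\int_0^\infty j(w,\tau)\,dw\,\frac{d\tau}{\tau^2}\le4\int_{e^{-N}}^\infty\frac{\ln(1+z)}{z^2}\,dz\le4(N+2\ln2)\le10N.$$
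If $a\equiv0$, then $j\equiv0$. ∎

The guarantee for the actor can now be stated.

**Theorem 1.** For every $\kappa\ge1$ there is $c_0\in(0,1)$ with the following property. Let Assumptions 1 and 2 hold, and let
$$0<\varepsilon\le\tfrac1{10},\qquad\nu=c_0\varepsilon^2,\qquad\eta\le\nu^6,\qquad0<\delta\le c_0\eta M^{-5}.$$

i) At every $x\in\mathbb X$, a trial is accepted with probability at least $\frac14\exp(-me^{-\nu^3/\sqrt\eta})$.

ii) The actor practically stabilizes (1) from $\mathcal B_R$ to $\mathcal B_r$. A sampled state lies in the core by time $2MV_R$. The cost up to the first such sample is at most $V(x_0)/(1-3\varepsilon)\le(1+6\varepsilon)J^*(x_0)$.

**Proof.** Below, $C$ denotes constants that depend only on $\kappa$. Note that $N\ge1$.

*Step 1: freezing the model.* Fix $x\in\mathbb X$ and define
$$P(s,y):=x+\delta\big(sf_0(x)+\sqrt{q(x)}\,G(x)y\big),\qquad W:=\frac{V\circ P}{\delta q(x)},\qquad\bar\rho(v):=1+\tfrac12\|v\|^2.$$
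On the set $\{|s|<2,\ \|y\|<3L\}$, one has $\|P-x\|\le CM^{3/2}\delta$. Let $u=\sqrt{q(x)}\,v$ with $\|v\|\le L$. The Lipschitz bounds give
$$\Big|\mathcal D_{(1,v)}W+\bar\rho(v)-\frac{\mathcal D_{f(P,u)}V(P)+\rho(P,u)}{q(x)}\Big|\le CM^5\delta.$$
For small $c_0$, the right-hand side is at most $\eta/2$, and $q(P)\le\frac32q(x)$. Assumption 1 and Remark 1 therefore imply, on this set,
$$\Big|\min_{\|v\|\le L}\{\mathcal D_{(1,v)}W+\bar\rho(v)\}\Big|\le2\eta.\tag{7}$$
In the same way, Assumption 2 shows that $W$ is $L$-Lipschitz in $y$. In particular, every proposed action satisfies $\|u\|\le L\sqrt{q(x)}$. Together with (7), the Lipschitz bound gives
$$-2\eta\le\mathcal D_{(1,0)}W+1\le2\eta+L^2/2\le L^2.\tag{8}$$

*Step 2: one direction serves many scales.* Let $\|y\|\le L$. Apply (F1) to the function $W(s,y)+z-2\eta s$ of $(s,y,z)$, with
$$F=\{(1,v,p):\ \|v\|\le L,\ \bar\rho(v)\le p\le1+L^2/2\}.$$
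This yields a measurable $v:[0,1]\to\mathcal B_L$ whose means $A_t:=t^{-1}\int_0^tv$ satisfy
$$W(t,y+tA_t)-W(0,y)+t\bar\rho(A_t)+\tfrac12\int_0^t\|v-A_t\|^2\le2\eta t,\qquad0<t\le1.\tag{9}$$
By (7), integrated along the straight segment with velocity $A_t$, the first three terms sum to at least $-2\eta t$. Hence $\int_0^t\|v-A_t\|^2\le8\eta t$.

For $t'\in[t/e,t]$, Jensen's inequality now gives $\|A_{t'}-A_t\|\le\sqrt{8e\eta}\le5\sqrt\eta$. Therefore $a:=A_1$ satisfies $\|A_t-a\|\le5\sqrt\eta\ln(e/t)$. Since $W(t,\cdot)$ and $\bar\rho|_{\mathcal B_L}$ are $L$-Lipschitz, (9) implies
$$W(t,y+ta)-W(0,y)+t\bar\rho(a)\le11L\sqrt\eta\;t\ln(e/t),\qquad0<t\le1.\tag{10}$$
The pairs $(y,a)\in\mathcal B_L\times\mathcal B_L$ satisfying (10) form a compact set, so $a=a(y)$ can be chosen Borel. Set $a(y):=0$ for $\|y\|>L$.

From now on, replace $W(s,y)$ for $\|y\|>2L$ by its value at the nearest point of $\mathcal B_{2L}$. This preserves (8), (10) and the Lipschitz bound. Write $\nabla W$ for the gradient in $y$. For every vector $a$, at almost every $(s,y)$,
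$$\partial_sW+\langle\nabla W,a\rangle+\bar\rho(a)\ge\tfrac12\|\nabla W+a\|^2-2\eta-\tfrac12L^2\,\mathbf 1_{\{\|y\|\ge2L\}}.\tag{11}$$
Inside the ball, this is (7) with $v=-\nabla W$. Outside, it follows from (8).

*Step 3: the gradient at a shifted sample.* Let $y\sim\mathcal N(0,(\nu^2/m)I)$ and $\xi\sim\mathcal N(0,I)$ be independent of each other and of $(\ell,s)$. Then $Y:=y+\sigma\xi$ has the law prescribed in (A1). Write $a=a(y)$ and $Y':=Y+sa$.

The range of $\ell$ gives
$$\ln(e/\ell)\le1+2\ln(1/\nu)+N+N/\nu^2\le3N/\nu^2,$$
so $\sqrt\eta\ln(e/\ell)\le3\nu$. Use (10) if $\|y\|\le L$ and (8) otherwise. The latter case has probability at most $\nu^2/L^2$. Thus
$$\mathbb E[W(\ell,y+\ell a)-W(0,y)+\ell\bar\rho(a)\mid\ell]\le C\nu\ell.$$

Apply Lemma 1 with $b=\nu^2/m$ and $t=L\ell$, to the field $a/L$ in the first term and to the zero field in the second. Here $2H_t=\sigma^2$ and $H_t\sqrt{m/b}\le L^2\nu\ell$. It follows that
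$$\mathbb E[W(\ell,Y+\ell a)-W(0,Y)+\ell\bar\rho(a)\mid\ell]\le\ell\big(C\nu+L^2\sqrt{\alpha(L\ell)}\big).\tag{12}$$

Given $(\ell,y)$, the point $(s,Y')$ has a density, so $W$ is almost surely differentiable there. The left-hand side of (12) is therefore $\ell$ times the conditional mean of the left-hand side of (11) at $(s,Y')$. Since $\ln\ell$ is uniform on an interval of length $N/\nu^2$,
$$\mathbb E\,\alpha(L\ell)\le10\nu^2.$$
Also, $\mathbb E\|Y\|^2\le\nu^2+2L^2\nu^4$, whence $\mathbb P(\|Y'\|\ge2L)\le\mathbb P(\|Y\|\ge L)\le\nu^2$. Divide (12) by $\ell$, average, and use (11) to obtain
$$\mathbb E\|\nabla W(s,Y')+a\|^2\le C\nu.\tag{13}$$

*Step 4: removing the shift.* Let $\mathc S$ be the set of tuples $(\ell,s,y,y')$ such that $W$ is differentiable at $(s,y')$ and
$$\|y\|\le2\nu,\qquad\|y'\|<2L,\qquad\|\nabla W(s,y')+a(y)\|\le C\sqrt\nu.$$
By (13) and Markov's inequality, $C$ can be chosen so that $(\ell,s,y,Y')\in\mathcal S$ with probability at least $1-\frac14-\frac18-\frac18=\frac12$.

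Given $(\ell,s,y)$, the vectors $Y'$ and $Y$ are Gaussian with covariance $\sigma^2I$, and their means differ by $sa$. The second moment of their likelihood ratio is
$$\exp(s^2\|a\|^2/\sigma^2)\le\exp(me^{-N}).$$
The Cauchy–Schwarz inequality thus gives
$$\mathbb P\big((\ell,s,y,Y)\in\mathcal S\big)\ge\tfrac14\exp(-me^{-N}).$$

On this event, (A2) returns $u=\sqrt{q(x)}\,v$ with $v=-\nabla W(s,Y)$. By (10) at $t=1$,
$$W(1,v)-W(0,0)+\bar\rho(v)\le11L\sqrt\eta+2L\|y\|+2L\|v-a\|\le C\sqrt\nu.$$
For small $c_0$, this is at most $\varepsilon$, which is exactly the test (A3). This proves i).

*Step 5: the closed loop.* By i), every sample almost surely ends with an accepted action. Let $x_k\in\mathbb X$, and let $J_k$ be the cost over the next sampling interval. Since $\|f\|\le CM^{3/2}$ along the trajectory,
$$|V(x_{k+1})-V(x_k+\delta f(x_k,u_k))|+|J_k-\delta\rho(x_k,u_k)|\le CM^4\delta^2\le\eta\delta q(x_k).$$
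In particular, $J_k\ge(1-\eta)\delta q(x_k)$. As $\eta\le\varepsilon$, the test (A3) gives
$$V(x_{k+1})-V(x_k)\le-(1-3\varepsilon)J_k\le-\frac\delta{2M}.$$
Summation yields the bounds on the reaching time and the cost. The comparison with $J^*$ follows from Remark 1.

Finally, for small $c_0$, the value of $V$ changes by at most $CM^{5/2}\delta\le v^*/2$ within any sampling interval. Hence the trajectory stays in $\{V\le V_R+v^*/2\}$. Once a sample lies in the core, all later samples satisfy $V\le3v^*/2$, and the trajectory remains in $\{V\le2v^*\}\subset\mathcal B_r$. ∎

**Remark 2.** An accepted action meets the decay constraint of Osinenko et al. (2020), for the critic $V$ and the decay rate $(1-\eta)q$, with no relaxation term. The bound on $\delta$ depends on the dimensions only through $\eta$ and $M$.

The converse result needs a function whose slope nearly equals its Lipschitz constant, but whose descent paths cannot be traced. Step 2 allows such paths to turn by an angle of order $\sqrt\eta$ per scale. The next construction turns at this rate, along logarithmic spirals of the kind considered by John (1961). The way its information is revealed follows the chain constructions of Nemirovski and Yudin (1983) and Carmon et al. (2020). Put
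$$\chi(\eta):=\frac\eta{96}\,e^{-2\pi/\sqrt\eta}.$$

**Lemma 2.** Let $m\ge6$, $\eta\in(0,1)$, and let $Q\ge1$ be an integer. There is a random 1-Lipschitz function $D:\mathbb R^m\to[0,3]$ with two properties.

i) Wherever $D(y)>0$, some unit vector $v$ satisfies $\mathcal D_vD(y)\le-(1-\eta/4)$.

ii) If an algorithm queries at most $Q$ germs of $D$ and then outputs $Q+1$ points, the probability that $D<2$ at one of them is at most $7Q^2m^2e^{-\chi(\eta)m}$.

**Proof.** Set
$$d:=\lfloor m/2\rfloor,\quad K:=Q+2,\quad\beta:=1-\frac\eta8,\quad\omega:=\frac{\sqrt\eta}2,\quad\Lambda:=e^{\pi/\sqrt\eta}>23,\quad t_j:=3\Lambda^{-j}.$$
Fix two disjoint blocks of $d$ coordinates. Let $y^{[j]}$ be the first block of $y$ for even $j$, and the second for odd $j$.

Let $T\subset\mathbb R^d$ be the set of centers from (F4). The density of that covering is at most $3d^2\le m^2$. Take independent shifts $\zeta_0,\dots,\zeta_K$, uniform on a period cell of $T$, and define the *depth at level $j$* by
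$$h_j(y):=\Lambda t_j-\operatorname{dist}\big(y^{[j]},\Lambda t_j(T+\zeta_j)\big)\in[0,\Lambda t_j].$$
While $h_j<\Lambda t_j$, moving $y^{[j]}$ toward a nearest center increases $h_j$ at unit rate. Consecutive levels use different blocks, so their depths can be increased independently.

For $1\le j\le K$ and $t\in[t_j,t_{j-1}]$, let
$$\gamma_j(t):=t\,\big(\cos(\omega\ln(t/t_j)),\ \sin(\omega\ln(t/t_j))\big).$$
This curve runs in the first quadrant from $(t_j,0)$ to $(0,t_{j-1})$ with speed $\sqrt{1+\omega^2}$. Define
$$D_j(y):=\min_{t\in[t_j,t_{j-1}]}\Big\{\beta(3-t)+\big\|\big(\gamma_j(t)-(h_j(y),h_{j-1}(y))\big)_+\big\|\Big\},\qquad D:=\min_{1\le j\le K}D_j.$$
These functions are nonnegative and 1-Lipschitz. Taking $j=K$ and $t=t_K$ shows that
$$D\le3\beta+(1-\beta)t_K\le3.\tag{14}$$

To prove i), let $(j,t)$ attain $D(y)>0$, and let $p$ be the corresponding positive part. Both coordinates of $\gamma_j(t)$ are at most $t\le\Lambda t_j$. If $p\ne0$, the two depths can therefore be increased with velocity $p/\|p\|$. This decreases $D$ at unit rate.

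If $p=0$, then $t<3$. One may assume $t<t_{j-1}$, since otherwise $j\ge2$ and $(j-1,t_{j-1})$ is also a minimizer with $p=0$. Increase $t$ at unit rate. Raise each depth that equals its coordinate of $\gamma_j(t)$ at the rate given by that coordinate of $(\gamma_j'(t))_+$. The positive part then stays zero to first order. This gives a velocity $v$ with $\mathcal D_vD\le-\beta$ and $0<\|v\|\le\sqrt{1+\omega^2}$. Since $\beta/\sqrt{1+\omega^2}\ge1-\eta/4$, property i) follows.

To prove ii), put $\lambda:=(1-\beta)/(4\Lambda^2)$, and call $y$ *shallow at level $j$* if $h_j(y)\le\lambda\Lambda t_j$. A point independent of $\zeta_j$ fails to be shallow at that level with probability at most
$$m^2(1-\lambda)^d\le m^2e^{-\chi(\eta)m},\tag{15}$$
where $d\ge m/3$ was used.

If $y$ is shallow at levels $j$ and $j-1$, then $\|(h_j,h_{j-1})\|\le(1-\beta)t_j/2$. Since $\|\gamma_j(t)\|=t$,
$$D_j(y)\ge3\beta+(1-\beta)t_j/2.$$
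For $j<K$, this strictly exceeds the first bound in (14). Consequently, if $y$ is shallow at levels $0,\dots,i$, where $1\le i<K$, then
$$D=D^{>i}:=\min_{j>i}D_j\quad\text{in a neighborhood of }y.\tag{16}$$
The function $D^{>i}$ depends only on $\zeta_i,\dots,\zeta_K$.

Consider a modified run of the algorithm in which the $l$-th query is answered with the germ of $D^{>K-l}$. Its $l$-th query point is independent of $\zeta_0,\dots,\zeta_{K-l}$, and its output is independent of $\zeta_0,\zeta_1$. By (15), all these points are shallow at the respective levels, except with probability at most
$$\big(QK+2(Q+1)\big)m^2e^{-\chi(\eta)m}\le7Q^2m^2e^{-\chi(\eta)m}.$$
Outside the exceptional event, (16) shows by induction that the true and modified runs coincide. It also shows that $D=D^{>1}\ge\beta(3-t_1)>2$ at every output point. ∎

This function can be built into a critic that satisfies both assumptions on the whole state space.

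**Theorem 2.** Let $m\ge6$, $\eta\in(0,1)$, and let $Q\ge1$ be an integer. Let $\mathcal C(m,\eta)$ be the class of problems (1), (2) with $m$ inputs and a critic $V$ such that:

- Assumptions 1 and 2 hold with $\kappa=2$;
- $f_0,G,q$ are bounded by 4, and $f_0,G,q,V$ are globally 4-Lipschitz;
- $\min\{q(x),V(x)\}\ge\frac{\eta^2}{32}\min\{\|x\|^2,1\}$ for all $x$.

For every controller, with any sampling instants, there are a problem in $\mathcal C(m,\eta)$ with $n=m+1$ and an initial state of norm 4 with the following property. The probability that $\|x\|$ drops below 4 with at most $Q$ queries made and at most $Q$ cost incurred does not exceed
$$7Q^2m^2e^{-\chi(\eta)m}.$$

**Proof.** Take $D$ from Lemma 2. Write $x=(z,y)\in\mathbb R\times\mathbb R^m$ and $\Gamma(t):=\int_0^t\min\{\tau,1\}\,d\tau$. Define
$$\mu:=\min\{D(y),|z|\},\qquad g:=\min\{\mu,1\},\qquad p(y):=\tfrac\eta4\nabla_y\Gamma(\|y\|),$$
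$$\psi:=\tfrac12\min\{|z|,1,(4-|z|)_+\}+\min\{|z|,1\}-g.$$
Note that $0\le\psi\le3/2$, and $\psi=0$ when $z=0$. The plant, the state cost and the critic are
$$\dot z=-\operatorname{sgn}(z)\,\psi,\qquad\dot y=u,$$
$$q=\tfrac12g^2+\psi+\tfrac12\|p\|^2,\qquad V=\Gamma(\mu)+|z|+\tfrac\eta4\Gamma(\|y\|).$$
The upper bounds and Lipschitz bounds are immediate, as are the lower bound on $V$ and its radial unboundedness. If $|z|\le1$, then $\psi\ge|z|/2$. If $|z|\ge1$, then $\psi\ge1-g$. In both cases,
$$\tfrac12g^2+\psi\ge\tfrac12\min\{|z|,1\}\ge g/2.\tag{17}$$
Together with $\|p\|=\frac\eta4\min\{\|y\|,1\}$, this gives the lower bound on $q$. Assumption 2 holds because
$$|\mathcal D_{(0,u)}V|\le(g+\|p\|)\|u\|\le2\sqrt q\,\|u\|.$$

For Assumption 1, direct computation gives
$$\mathcal D_fV+\rho=g\,\mathcal D_f\mu+\tfrac12g^2+\tfrac12\|u+p\|^2,\tag{18}$$
where $\mathcal D_f\mu$ is the least derivative among the active branches of $\mu$.

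If the branch $|z|$ is active, then $|z|\le3$ and $\psi=g/2$. For this branch, (18) equals $\frac12\|u+p\|^2$, whose minimum is zero.

If the branch $D$ is active, then $\mathcal D_uD\ge-\|u+p\|-\|p\|$. For this branch, (18) is at least $-g\|p\|$, which is at least $-\eta q$ by (17). Conversely, take $u=gv-p$ with $v$ from Lemma 2 i), or $u=-p$ if $D=0$. Then (18) is at most
$$\tfrac\eta4g^2+g\|p\|\le\tfrac\eta2g\le\eta q.$$
Thus $|\mathcal E|\le\eta q$ everywhere.

Start at $x(0)=(4,0)$. While $D(y(t))\ge1$, the coordinate $z$ remains equal to 4. During this time $q\ge\frac12$, so $\rho\ge\|u\|$ and the cost bounds the length of the path $y(\cdot)$.

Each query of the controller can be answered from one germ of $D$. Simulate the controller with $z\equiv4$ and $y(t)=\int_0^tu$, until it asks for query $Q+1$ or the path has length $Q$. Output $Q+1$ points whose unit balls cover the path. If $D\ge2$ at all of them, then $D\ge1$ along the path, and the simulation is the true trajectory. Lemma 2 ii) therefore gives the claimed bound on average over $D$. Hence it holds for at least one realization. ∎

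The two bounds can now be compared on the same class. Let $Q^*(m,\eta)$ be the least $Q$ for which a single controller does the following. For every problem in $\mathcal C(m,\eta)$ and every initial state in $\mathcal B_4$, with probability at least $\frac12$, it reaches $\mathcal B_1$ with at most $Q$ queries and cost at most $Q$.

**Theorem 3.** There are absolute constants $c,C>0$ such that, for $m\ge6$,
$$\frac1{4m}\exp\Big(\frac\eta{192}\,m\,e^{-2\pi/\sqrt\eta}\Big)\le Q^*(m,\eta)\le\eta^{-C}\exp\big(m\,e^{-c/\sqrt\eta}\big).$$
The lower bound holds for all $\eta\in(0,1)$, and the upper bound for $\eta\le c^2$. In particular, as $m\to\infty$, $Q^*$ is polylogarithmic in $m$ at $\eta=c^2/\ln^2m$, and at least $\exp(m^{\Omega(1)})$ for $40/\ln^2m\le\eta<1$.

**Proof.** The lower bound follows from Theorem 2. For the upper bound, apply Theorem 1 with $\kappa=2$ and $\varepsilon=1/10$, and put $c:=\nu^3$. Throughout the class, $V_R\le16$, and one may take $v^*=\eta^2/128$ and $M$ polynomial in $1/\eta$. With the largest permitted $\delta$, the number of samples is then polynomial in $1/\eta$, and the cost is at most 23. Theorem 1 i) and Markov's inequality bound the number of queries. The last two claims follow by substitution, since $2\pi<\sqrt{40}$. ∎

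## 4. Case study and discussion

Let the system be driftless. Along a solution of $\dot x=G(x)u$ with constant $u$, apply Assumption 1 to the inputs $\tau u$, $\tau\in\mathbb R$. At almost every time, this gives
$$\tau\dot V+2q+\tfrac12\tau^2\|u\|^2\ge0\quad\text{for all }\tau.$$
Hence $|\dot V|\le2\sqrt q\,\|u\|$, and Assumption 2 holds with $\kappa=2$.

An example is the non-holonomic integrator $\dot x=(u_1,\ u_2,\ x_1u_2-x_2u_1)^\top$. With $\varrho:=\sqrt{x_1^2+x_2^2}$, take the CLF from Clarke (2011) that was used by Osinenko et al. (2020), and pair it with a different state cost:
$$V=\varrho^2+2x_3^2-2|x_3|\varrho,\qquad q=2(\varrho-|x_3|)^2+2\varrho^2(2|x_3|-\varrho)^2.$$
Splitting $u$ into radial and angular parts shows that $\mathcal E\equiv0$, including on the axis $\varrho=0$ and the plane $x_3=0$. Sums over independent copies have the same property. The assumptions thus cover systems with arbitrarily many inputs that violate Brockett's condition. For these systems, Theorem 1 applies to every sufficiently accurate critic, whether or not it is semiconcave.

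A Bellman error below one guarantees that stabilizing actions exist. By Theorem 3, no fixed smaller tolerance guarantees that they can be found with polynomially many queries. The required accuracy nevertheless tightens only like $1/\ln^2m$.

Three limitations should be noted.

- The lower bound concerns local queries. Its critics have structure on $Q+2$ scales, so it does not apply to critics with a known moderate bound on their curvature, or to methods that inspect a formula for the model.
- The constants $c$ and $2\pi$ in Theorem 3 are not matched.
- How a critic is trained to the required accuracy is not addressed.

## 5. Conclusion

This work studied the effort needed to extract stabilizing actions from a non-smooth critic, for input-affine systems with quadratic input cost under Assumptions 1 and 2. For a fixed small relative Bellman error $\eta$ and large $m$, the logarithm of the worst-case query and cost budget is $me^{-\Theta(1/\sqrt\eta)}$, regardless of the state dimension. This order is attained by greedy actions computed at randomly perturbed states and screened by a Lyapunov-like decay test. The same actor reaches the target at nearly optimal cost.

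## References

Burke, J.V., Lewis, A.S., and Overton, M.L. (2005). A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM J. Optim.*, 15(3), 751–779.

Carmon, Y., Duchi, J.C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*, 184, 71–120.

Clarke, F. (2011). Lyapunov functions and discontinuous stabilizing feedback. *Annual Rev. Control*, 35(1), 13–33.

Clarke, F., Ledyaev, Y., Sontag, E., and Subbotin, A. (1997). Asymptotic controllability implies feedback stabilization. *IEEE Trans. Automat. Control*, 42(10), 1394–1407.

Clarke, F., Ledyaev, Y., Stern, R., and Wolenski, P. (1998). *Nonsmooth Analysis and Control Theory*. Springer.

Cover, T.M. and Thomas, J.A. (2006). *Elements of Information Theory*. Wiley, 2nd edition.

Dembo, A., Cover, T.M., and Thomas, J.A. (1991). Information theoretic inequalities. *IEEE Trans. Inform. Theory*, 37(6), 1501–1518.

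Dorronsoro, J.R. (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95(1), 21–31.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Lect. Notes Control Inf. Sci. 69, 156–163. Springer.

Hytönen, T. and Naor, A. (2019). Heat flow and quantitative differentiation. *J. Eur. Math. Soc.*, 21(11), 3415–3466.

John, F. (1961). Rotation and strain. *Comm. Pure Appl. Math.*, 14, 391–413.

Jones, M. and Peet, M.M. (2020). Polynomial approximation of value functions and nonlinear controller design with performance bounds. arXiv:2010.06828.

Kornowski, G. and Shamir, O. (2022). Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.*, 23(314), 1–44.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49(3), 885–899.

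Lincoln, B. and Rantzer, A. (2006). Relaxing dynamic programming. *IEEE Trans. Automat. Control*, 51(8), 1249–1260.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Osinenko, P. (2026). Continuous-time critic as a Lyapunov function: Projected adaptation and cart-pole stabilization. arXiv:2610.09988.

Osinenko, P., Beckenbach, L., Göhrt, T., and Streif, S. (2020). A reinforcement learning method with closed-loop stability guarantee. arXiv:2006.14034.

Osinenko, P., Beckenbach, L., and Streif, S. (2018). Practical sample-and-hold stabilization of nonlinear systems under approximate optimizers. *IEEE Control Syst. Lett.*, 2(4), 569–574.

Osinenko, P., Yaremenko, G., Zashchitin, R., Bolychev, A., Ibrahim, S., and Dobriborsci, D. (2024). Critic as Lyapunov function (CALF): a model-free, stability-ensuring agent. arXiv:2409.09869.

Rifford, L. (2001). On the existence of nonsmooth control-Lyapunov functions in the sense of generalized gradients. *ESAIM Control Optim. Calc. Var.*, 6, 593–611.

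Rogers, C.A. (1957). A note on coverings. *Mathematika*, 4, 1–6.

Zhang, J., Lin, H., Jegelka, S., Sra, S., and Jadbabaie, A. (2020). Complexity of finding stationary points of nonconvex nonsmooth functions. In *Proc. of the 37th Int. Conf. on Machine Learning*.
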